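Claude

*Autonomous unpublished manuscript*

*Research Article*

# A Sharp Bound for Divisible Powers of Linear Asymptotically Strict Pseudocontractions and Its Application to Systems of General Variational Inequalities

Inchan and Petrot combine a projection method with one fixed power $Q^j$ of an asymptotically $\lambda$-strict pseudocontraction on a Hilbert space. They require the contraction factor of the method to be less than $(1-\lambda)/(1+\lambda)$. We show that this threshold is optimal for arbitrary $Q$, and that the optimal threshold for affine $Q$ is $1/(1+\lambda)$. The reason is a partial converse of Berger's power inequality: if $Q$ is bounded and linear, then $\limsup_k w_{1+\lambda}(Q^{k!})\le 1$, where $w_\rho$ is the operator radius of Holbrook. Hence $\limsup_k\|Q^{k!}\|\le1+\lambda$. This constant is sharp, and for $\lambda>0$ the factorials cannot be replaced by all integers.

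## 1. Introduction

Projection methods for the variational inequalities of Stampacchia [1] and Noor [2] have been extended to systems by Verma [3], Chang et al. [4], and others. Inchan and Petrot [5] treated a system of three general variational inequalities together with a fixed point problem for a Lipschitz mapping $S$. Their scheme allows $S$ to expand, provided that the projection steps contract enough to compensate. In their final application [5, Example 3.15], $S$ is a single power $Q^j$ of an asymptotically $\lambda$-strict pseudocontraction. The exponent is selected by an estimate of Kim and Xu [6], which bounds the Lipschitz constant of $Q^j$ by $(1+\lambda)/(1-\lambda)+o(1)$. We know of no better estimate in the literature, even for linear $Q$. Since only one exponent is needed, the application raises the question of how small the best power of $Q$ must be.

A parallel theory exists for linear operators. The $\rho$-contractions of Sz.-Nagy and Foias [7] are the operators with $w_\rho(T)\le1$; here $w_1$ is the norm and $w_2$ is the numerical radius. For $\rho=1+\lambda$, they are the operators $T$ such that $\zeta T$ is a $\lambda$-strict pseudocontraction for *every* $|\zeta|=1$. By the power inequality of Berger [8] and Holbrook [9], their powers have the same property. Crabb [10] studied the norms of these powers when $\rho=2$. In another direction, DePrima and Richard [11] proved that $\operatorname{Re}T^n\ge0$ for all $n$ forces $T\ge0$. Recently, Chalmoukis et al. [12] showed that $\|T^n\|\to1$ does not force similarity to a contraction, so our class is strictly wider than the $\rho$-contractions already for $\lambda=0$.

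In this paper we assume the pseudocontractive inequality in the single direction $\zeta=1$. We prove that highly divisible powers of a linear operator then almost satisfy it in all directions (Theorem 3.4). This replaces the constant $(1+\lambda)/(1-\lambda)$ by the sharp constant $1+\lambda$ along those powers. The result includes $\lambda=1$, where the estimate of [6] gives nothing. We then find the exact range of the application in [5] for arbitrary, affine, and finite-dimensional affine mappings (Theorem 3.9). In the last case, the exponent may have to be exponentially large.

## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. For $i=1,2,3$, let $r_i>0$, let $T_i:H\to H$ be $\nu_i$-strongly monotone and $\mu_i$-Lipschitz, and let $g_i:H\to H$ be $\eta_i$-strongly monotone and $\delta_i$-Lipschitz. The mappings $I-g_i$ and $I-r_iT_i$ have Lipschitz constants
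$$p_i=\sqrt{1-2\eta_i+\delta_i^2},\qquad \Phi_i=\sqrt{1-2r_i\nu_i+r_i^2\mu_i^2}.$$
We assume $p_i<1$, so that $g_i$ has a $(1-p_i)^{-1}$-Lipschitz inverse. The system of [5], in its projection form, is
$$x^*=G_1y^*,\quad y^*=G_2z^*,\quad z^*=G_3x^*,\qquad G_i=g_i^{-1}P_C(g_i-r_iT_i). \tag{2.1}$$
Put $W=I-g_1+P_C(g_1-r_1T_1)G_2G_3$. This mapping is $\theta$-Lipschitz, where
$$\theta=p_1+(1-p_1)\xi,\qquad \xi=\prod_{i=1}^3\frac{\Phi_i+p_i}{1-p_i}.$$
We assume $\theta<1$. Then (2.1) has a unique solution, and $Wx^*=x^*$.

*Algorithm 1* (see [5]). Given $S:H\to H$, $x_0\in H$, and $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$, compute
$$z_n=G_3x_n,\qquad y_n=G_2z_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nSWx_n .$$

*Remark 2.1.* Suppose that $\|Sx-x^*\|\le\tau\|x-x^*\|$ on a ball centered at $x^*$ which contains $x_0$, and that $\tau\theta<1$. Then $\|x_{n+1}-x^*\|\le(1-\alpha_n(1-\tau\theta))\|x_n-x^*\|$, so the algorithm converges strongly to $(x^*,y^*,z^*)$.

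Theorem 3.2 of [5] asks for $\tau\xi<1$ instead. The two conditions agree when $p_1=0$, but the latter is insufficient in general. For $H=C=\mathbb R$, $T_i=I$, $r_i=1$, $g_1=\frac34I$, $g_2=g_3=I$, and $S=5I$, we get $\xi=0$ and $x_{n+1}=(1+\alpha_n/4)x_n$. We therefore state thresholds in terms of $\theta$.

*Definition 2.2.* Let $\lambda\in[0,1]$. A mapping $Q$ is an *asymptotically $\lambda$-strict pseudocontraction* if there are $\gamma_n\ge0$ with $\gamma_n\to0$ such that, for all $x,y$ and $n\ge1$,
$$\|Q^nx-Q^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\lambda\|(I-Q^n)x-(I-Q^n)y\|^2. \tag{2.2}$$

The endpoint $\lambda=1$ gives the asymptotically pseudocontractive mappings. For $\lambda<1$, the Lipschitz constant of $Q^n$ is at most $(\lambda+\sqrt{1+\gamma_n(1-\lambda)})/(1-\lambda)$; see [6].

Complexification preserves (2.2) and operator norms. We therefore take linear operators to be bounded operators on complex Hilbert spaces, and we write $\rho=1+\lambda$. Let $\mathcal S_\lambda$ be the class of operators $T$ with
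$$\|Tx\|^2\le\|x\|^2+\lambda\|x-Tx\|^2\quad\text{for all }x.$$
Let $\mathcal P_\lambda$ be the class of operators all of whose positive powers lie in $\mathcal S_\lambda$. Note that $\mathcal S_\lambda\subset\mathcal S_1=\{T:\operatorname{Re}T\le I\}$. Put
$$E(x,y)=\|x\|^2+\|y\|^2+\frac{\lambda}{1-\lambda}\|x-y\|^2 .$$
When $\lambda=1$, only pairs with $x=y$ are admitted, and $E(x,x)=2\|x\|^2$. For $\lambda<1$, the relation $T\in\mathcal S_\lambda$ says that $\|\lambda I+(1-\lambda)T\|\le1$. Thus, for every $\lambda$,
$$T\in\mathcal S_\lambda\iff 2\operatorname{Re}\langle Tx,y\rangle\le E(x,y)\quad\text{for all }x,y. \tag{2.3}$$
In particular, $\mathcal S_\lambda$ and $\mathcal P_\lambda$ are closed under adjoints.

We define $w_\rho(T)$ as the least $t$ such that $2|\langle Tx,y\rangle|\le tE(x,y)$ for all $x,y$. By the criterion for $\rho$-contractions in [7, Section I.11], this is Holbrook's radius. We need the known inequality
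$$\|T\|\le\rho\,w_\rho(T). \tag{2.4}$$
To see it, take unit vectors $x,y$ and use the pair $(x+\lambda\zeta y,\lambda x+\zeta y)$, where $\zeta$ runs over the unit circle $\mathbb T$. The mean of $E$ is $2\rho$, and the mean of $\zeta\langle T(x+\lambda\zeta y),\lambda x+\zeta y\rangle$ is $\langle Tx,y\rangle$.

For bounded sequences, we write $a_m\approx b_m$ if $N^{-1}\sum_{m<N}\|a_m-b_m\|\to0$. Using squared norms gives the same relation. It is preserved by sums, by uniformly bounded operators, and by replacing $m$ with a fixed multiple of $m$. We use the following form of the Jacobs–de Leeuw–Glicksberg theorem.

**Lemma 2.3** (see [13, Section II.4]). *If $A$ is power bounded and has no eigenvalue in $\mathbb T$, then $\langle A^mx,y\rangle\approx0$ for all $x,y$.*

**Lemma 2.4.** *If $A\in\mathcal P_1$, then $\|I-A^n\|\le6$ and $\|A^n\|\le7$ for all $n$. Moreover,*
$$\|(I-A^{*n})u\|\le\|(I-A^n)u\|+2\bigl(6\|u\|\,\|(I-A^n)u\|\bigr)^{1/2}. \tag{2.5}$$

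*Proof.* It suffices to treat $n=1$. Each spectral value $z$ of $A$ satisfies $\operatorname{Re}z^k\le1$ for all $k$, so the spectral radius is at most $1$.

If $\operatorname{Re}D\ge0$, then $\|D\|^2\le2\|D^2\|$. This is Kato's inequality [14], and it follows by rescaling $D$ in the identity
$$\|u\|^2-\|Du\|^2+\|D^2u\|^2=\|u-Du+D^2u\|^2+2\operatorname{Re}\langle D(u-Du),u-Du\rangle .$$
Put $b_k=\|I-A^{2^k}\|$. Since $(I-T)^2=2(I-T)-(I-T^2)$, we obtain $b_k^2\le4b_k+2b_{k+1}$. Hence $b_k\ge6$ implies $b_{k+1}\ge b_k^2/6$. If $b_0>6$, then $b_k\ge6(b_0/6)^{2^k}$, which contradicts the spectral radius formula.

Finally, $G=\operatorname{Re}(I-A)$ satisfies $0\le G\le6I$, so $\|Gu\|^2\le6\langle Gu,u\rangle$. Now (2.5) follows from $I-A^*=2G-(I-A)$. □

By this uniform bound, Hilbert space ultraproducts [15] of members of $\mathcal P_\lambda$ are defined, and they belong to $\mathcal P_\lambda$.

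## 3. Main Results

The proof of the main theorem compares high powers of $A$ with the averages
$$X_N(A)=\frac1N\sum_{k=0}^{N-1}A^{*k}A^k .$$
We first show that these averages almost decrease. Integrals over $\mathbb T$ are normalized, and $c$ denotes absolute constants.

**Lemma 3.1.** *There is an absolute constant $c_0$ such that, for $A\in\mathcal P_1$ and $N\ge L\ge1$,*
$$X_N(A)\le X_L(A)+c_0\bigl(L^{-1/6}+L/N\bigr)I. \tag{3.1}$$
*Consequently, $X_N(A)$ converges strongly to an operator $X(A)$.*

*Proof.* Let $\zeta\in\mathbb T$, let $u$ be a vector, and put $e=\|(A-\zeta)u\|$. We claim that, for $0\le b\le L$,
$$\|A^bu\|^2\le\|u\|^2+cL^{-1/3}\bigl(\|u\|^2+L^2e^2\bigr). \tag{3.2}$$
Put $P=\lceil L^{2/3}\rceil$. By Dirichlet's theorem, there is $1\le q\le P$ with $|\zeta^q-1|\le2\pi/P$. Telescoping gives $\|A^k(A^p-\zeta^p)u\|\le7pe$ for all $k,p\ge0$. Since $A^q\in\mathcal S_1$,
$$\|A^{k+q}u\|^2\le\|A^ku\|^2+\|A^k(A^q-I)u\|^2\le\|A^ku\|^2+c\bigl(q^2e^2+P^{-2}\|u\|^2\bigr).$$
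Let $p$ be the remainder of $b$ modulo $q$. Starting from $\|A^pu\|\le\|u\|+7Pe$ and applying the last estimate at most $L/q$ times, we get
$$\|A^bu\|^2\le(\|u\|+7Pe)^2+c\bigl(LPe^2+LP^{-2}\|u\|^2\bigr).$$
This proves (3.2).

Now fix a unit vector $x$, and put $\Sigma(n)=\sum_{k<n}\|A^kx\|^2$. Given $a,b\ge1$, let $L=a+b$ and $\ell=\lceil L^{5/6}\rceil$. Define $\phi(k)=\min\{1,(k+1)/\ell,(a-k)/\ell\}$ for $0\le k<a$, and $\phi(k)=0$ otherwise. Then $\phi(k)=1$ for all but at most $2\ell$ indices in $[0,a)$, and $\sum_k(\phi(k)-\phi(k-1))^2\le2/\ell$. For $u_\zeta=\sum_k\phi(k)\zeta^{-k}A^kx$, Parseval's identity gives
$$\int\|u_\zeta\|^2\le\Sigma(a),\qquad \int\|(A-\zeta)u_\zeta\|^2\le\frac{98}{\ell},\qquad \int\|A^bu_\zeta\|^2\ge\Sigma(a+b)-\Sigma(b)-98\ell .$$
Integrating (3.2) therefore yields
$$\Sigma(a+b)\le\Sigma(a)+\Sigma(b)+c(a+b)^{5/6}. \tag{3.3}$$

We finish by a subadditivity argument in the manner of de Bruijn and Erdős [16]. Each $k\ge2$ is a sum $k_1+k_2$ with $k_1,k_2\ge k/3$. Then $k_1^{5/6}+k_2^{5/6}\ge(1+\eta)k^{5/6}$, where $\eta=(1/3)^{5/6}+(2/3)^{5/6}-1>0$. By (3.3) and induction on $k$, for every $L$,
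$$\Sigma(kL)\le k\Sigma(L)+(c/\eta)L^{5/6}(k-k^{5/6}).$$
Taking $k=\lfloor N/L\rfloor$ and using $\Sigma(N)\le\Sigma(kL)+49L$ gives (3.1).

It follows that $X_N(A)$ has a weak limit $X(A)$. The positive operators $X_L(A)+c_0L^{-1/6}I-X(A)$ tend to zero weakly, and hence strongly. □

**Lemma 3.2.** *Let $A\in\mathcal P_1$. Then*

(i) *$\ker(I-A^q)=\ker(I-A^{*q})$ for every $q\ge1$;*

(ii) *$\ker(A-\zeta)=\ker(A^*-\bar\zeta)$ if $\zeta\in\mathbb T$ is not a root of unity.*

*Proof.* Part (i) follows from (2.5). For (ii), let $M$ consist of the vectors $v$ such that $A^{n_i}v\to v$ whenever $n_i\ge0$ and $\zeta^{n_i}\to1$. This is a closed $A$-invariant subspace containing $\ker(A-\zeta)$. By (2.5), the same subspace is obtained when $A$ is replaced by $A^*$. Hence $M$ reduces $A$.

For $v\in M$, we have $\|A^nv-A^mv\|\le7\|A^{|n-m|}v-v\|$. Thus $\zeta^n\mapsto A^nv$ is uniformly continuous on a dense subset of $\mathbb T$. By extension we obtain a strongly continuous representation $U$ of $\mathbb T$ on $M$, with $U(\zeta)=A|_M$ and $\operatorname{Re}U(z)\le I$.

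The function $t\mapsto\operatorname{Re}\langle U(e^{it})v,v\rangle$ has a maximum at $t=0$. Therefore the generator $D$ satisfies $\operatorname{Re}\langle Dv,v\rangle=0$ on its dense domain, and $U$ preserves norms. So $A|_M$ is unitary, which gives one inclusion in (ii). The other follows by symmetry. □

The next lemma is the source of the sharp constant.

**Lemma 3.3.** *Let $A\in\mathcal P_\lambda$ have no eigenvalue in $\mathbb T$. Then*
$$\langle X(A)x,x\rangle+\langle X(A^*)y,y\rangle\le E(x,y). \tag{3.4}$$

*Proof.* By Lemma 3.2, $A^*$ has no eigenvalue in $\mathbb T$ either. Write $x_k=A^kx$, $\beta=\langle X(A)x,x\rangle$, and $\beta'=\langle X(A^*)y,y\rangle$.

*Step 1.* Put $\Delta=A^*A-I$. We show that $\Delta x_k\approx0$.

Fix $\varepsilon>0$. Let $O_K$ be the interior of the set of $\zeta\in\mathbb T$ for which
$$\|\Delta u\|^2\le\varepsilon\|u\|^2+K\|(A-\zeta)u\|^2\quad\text{for all }u .$$
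These sets increase with $K$, and their union contains every $\zeta$ that is not a root of unity. Indeed, otherwise there would be unit vectors $u_K$ with $(A-\zeta)u_K\to0$ and $\|\Delta u_K\|^2>\varepsilon$. This contradicts Lemma 3.2(ii) in an ultrapower.

Put $u_{N,\zeta}=N^{-1/2}\sum_{k<N}\zeta^{-k}x_k$. Then
$$\|(A-\zeta)u_{N,\zeta}\|\le8N^{-1/2}\|x\|. \tag{3.5}$$
Choose a subsequence along which $N^{-1}\sum_{k<N}\|\Delta x_k\|^2=\int\|\Delta u_{N,\zeta}\|^2$ tends to its upper limit $b$, and the measures $\|u_{N,\zeta}\|^2d\zeta$ converge weak\* to a measure $\sigma$. Since $\mathbb T\setminus O_K$ is closed,
$$b\le\varepsilon\sigma(\mathbb T)+\|\Delta\|^2\sigma(\mathbb T\setminus O_K). \tag{3.6}$$
For a polynomial $p$, (3.5) gives
$$\int|p|^2d\sigma=\lim\int\|p(A)u_{N,\zeta}\|^2\le49\|p(A)x\|^2 .$$
Take $p(z)=J^{-1}\sum_{j<J}(z/\zeta_0)^j$ with $\zeta_0\in\mathbb T$. By the mean ergodic theorem, $p(A)x\to0$ as $J\to\infty$. Thus $\sigma$ has no atoms, and the roots of unity form a $\sigma$-null set. Letting $K\to\infty$ and then $\varepsilon\to0$ in (3.6), we get $b=0$.

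By telescoping, it follows that $A^{*l}x_k\approx x_{k-l}$ for each fixed $l$.

*Step 2.* We show that, as sequences in $m$,
$$A^{*m}x_m\approx X(A)x,\qquad A^{*m}x_{(a+1)m}\approx x_{am}\quad(a\ge1). \tag{3.7}$$

For $0\le j\le k$, put $e(j,k)=\|A^{*(k-j)}x_k-x_j\|$. Since $\langle A^{*(k-j)}x_k,x_j\rangle=\|x_k\|^2$,
$$t_k:=\frac1{k+1}\sum_{j=0}^ke(j,k)^2=\langle X_{k+1}(A^*)x_k,x_k\rangle-2\|x_k\|^2+\langle X_{k+1}(A)x,x\rangle .$$
Fix $L$, and apply (3.1) to the first term on the right. By Step 1, the Cesàro means of $\langle X_L(A^*)x_k,x_k\rangle$ tend to $\beta$, as do those of $\|x_k\|^2$. Hence the Cesàro means of $t_k$ have upper limit at most $49c_0L^{-1/6}\|x\|^2$. As $L$ is arbitrary, $t_k\approx0$. In particular,
$$\sum_{0\le j\le k\le N}e(j,k)=o(N^2). \tag{3.8}$$

The identity
$$A^{*k}x_k-X_{k+1}(A)x=\frac1{k+1}\sum_{j=0}^kA^{*j}\bigl(A^{*(k-j)}x_k-x_j\bigr)$$
shows that the left side has norm at most $7t_k^{1/2}$. With Lemma 3.1, this proves the first relation in (3.7).

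For the second, observe that $e(i,k)\le7e(j,k)+e(i,j)$ when $i\le j\le k$. Take $i=am$ and $k=(a+1)m$, average over $am\le j<(a+1)m$, and sum over $N\le m<2N$. By (3.8),
$$\sum_{N\le m<2N}e(am,(a+1)m)\le\frac8N\sum_{0\le j\le k\le2(a+1)N}e(j,k)=o(N),$$
as required.

*Step 3.* Let $B=A^m$, $u_a=B^ax$, and $v_a=B^{*a}y$ for $a\ge1$, regarded as sequences in $m$. Step 2, applied to $(A,x)$ and to $(A^*,y)$, gives
$$B^*u_1\approx X(A)x,\quad B^*u_{a+1}\approx u_a,\quad Bv_1\approx X(A^*)y,\quad Bv_{a+1}\approx v_a .$$
By Lemma 2.3, $\langle u_a,z\rangle\approx0$ and $\langle v_a,z\rangle\approx0$ for each fixed $z$. We also have $\langle u_a,v_b\rangle=\langle u_{a+b},y\rangle$ and $\langle u_a,u_b\rangle=\langle B^{*b}u_a,x\rangle$, and similarly for $\langle v_a,v_b\rangle$. Consequently,
$$\langle u_a,v_b\rangle\approx0,\qquad\langle u_a,u_b\rangle\approx\beta\delta_{ab},\qquad\langle v_a,v_b\rangle\approx\beta'\delta_{ab},$$
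where $\delta_{ab}$ is the Kronecker symbol.

Fix $J\ge2$, and put $\phi_a=1-a/J$ and $h=\sum_{a=1}^{J-1}\phi_a(u_a+v_a)$. Then
$$B(x+h)\approx\sum_{a=1}^{J}\phi_{a-1}u_a+\phi_1X(A^*)y+\sum_{a=1}^{J-2}\phi_{a+1}v_a .$$
It follows that
$$\langle B(x+h),y+h\rangle\approx(\beta+\beta')\sum_{a=1}^{J-1}\phi_{a-1}\phi_a,$$
$$E(x+h,y+h)\approx E(x,y)+2(\beta+\beta')\sum_{a=1}^{J-1}\phi_a^2 .$$
Apply (2.3) to $B\in\mathcal S_\lambda$ and the pair $(x+h,y+h)$, and average over $m$. Since $2\sum_{a=1}^{J-1}\phi_a(\phi_{a-1}-\phi_a)=1-1/J$, we obtain
$$(1-1/J)(\beta+\beta')\le E(x,y).$$
Letting $J\to\infty$ completes the proof. □

We can now prove the main theorem.

**Theorem 3.4.** *For $\lambda\in[0,1]$ and $\varepsilon>0$, there is an integer $d=d(\lambda,\varepsilon)\ge1$ with the following property. Let $Q$ be a bounded linear asymptotically $\lambda$-strict pseudocontraction on any Hilbert space, and put $\bar\gamma_m=\sup_{n\ge m}\gamma_n$. Then*
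$$w_{1+\lambda}(Q^{dm})\le(1+\varepsilon)(1+\bar\gamma_m)^d\qquad(m\ge1). \tag{3.9}$$
*In particular,*
$$\limsup_{k\to\infty}w_{1+\lambda}(Q^{k!})\le1,\qquad\limsup_{k\to\infty}\|Q^{k!}\|\le1+\lambda. \tag{3.10}$$

*Proof.* We first find $d$ such that $w_\rho(A^d)\le1+\varepsilon$ for all $A\in\mathcal P_\lambda$. If there is none, choose $A_i\in\mathcal P_\lambda$ and vectors $x_i,y_i$ with
$$E(x_i,y_i)=1,\qquad 2|\langle A_i^{i!}x_i,y_i\rangle|>1+\varepsilon .$$
Let $A$ and $T$ be the ultraproducts of $(A_i)$ and $(A_i^{i!})$ along a free ultrafilter, acting on a space $\mathcal H$. Then $A\in\mathcal P_\lambda$, $AT=TA$, and $w_\rho(T)\ge1+\varepsilon$.

For any operator $B$, averaging the identities $\langle B^Nx,y\rangle=\langle B^kx,B^{*(N-k)}y\rangle$ over $0\le k\le N$ gives
$$2|\langle B^Nx,y\rangle|\le\langle X_{N+1}(B)x,x\rangle+\langle X_{N+1}(B^*)y,y\rangle .$$
Fix $q$, and take $B=A_i^q$ and $N=i!/q$ for large $i$. Apply (3.1) with $L$ fixed, pass to the ultraproduct, and let $L\to\infty$. We obtain
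$$2|\langle Tx,y\rangle|\le\langle X(A^q)x,x\rangle+\langle X(A^{*q})y,y\rangle\qquad(x,y\in\mathcal H). \tag{3.11}$$

Let $M$ be any of the subspaces in Lemma 3.2. It is a kernel of a polynomial in $A$ and also of a polynomial in $A^*$, so it reduces both $A$ and $T$. For $x,y\in M$, the right side of (3.11) equals $\|x\|^2+\|y\|^2$, where we use the corresponding $q$ in case (i) and $q=1$ in case (ii). Thus $T|_M$ is a contraction, and $M$ lies in the spectral subspace of $T^*T$ for $[0,1]$.

The closed span $\mathcal H_0$ of all these subspaces lies in the same spectral subspace, and it reduces $A$ and $T$. Hence $T|_{\mathcal H_0}$ is a contraction, and
$$2|\langle Tx,y\rangle|\le E(x,y) \tag{3.12}$$
on $\mathcal H_0$. On $\mathcal H_0^\perp$, the operator $A$ has no eigenvalue in $\mathbb T$. There (3.12) follows from Lemma 3.3 and (3.11) with $q=1$. Since $E$ is additive over orthogonal decompositions, $w_\rho(T)\le1$. This contradiction produces $d$.

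Now let $Q$ be as in the statement, and let $n\ge m$. The function
$$s\longmapsto\|x\|^2+\lambda\|x-sQ^nx\|^2-\|sQ^nx\|^2$$
is concave. It is at least $\|x\|^2$ at $s=0$ and at least $-\bar\gamma_m\|x\|^2$ at $s=1$. Hence $sQ^n\in\mathcal S_\lambda$ for $0\le s\le(1+\bar\gamma_m)^{-1}$. It follows that $Q^m/(1+\bar\gamma_m)\in\mathcal P_\lambda$, which gives (3.9). Finally, take $m=k!/d$ and use (2.4) to obtain (3.10). □

The following two examples show that the constant is sharp and that divisibility is needed. The first is the familiar weighted shift associated with Crabb [10], adapted to the parameter $\rho$.

*Example 3.5.* For $n\ge1$, let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Put $b_0=1$, $b_n=\rho$, and $b_k=\sqrt\rho$ for $0<k<n$. Define $Z_ne_k=(b_{k+1}/b_k)e_{k+1}$ for $k<n$, and $Z_ne_n=0$. For $j\ge1$, in coordinates,
$$2|\langle Z_n^jx,y\rangle|\le\sum_{k<n}\frac{\rho}{b_k^2}|x_k|^2+\sum_{k>0}\frac{b_k^2}{\rho}|y_k|^2\le E(x,y).$$
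The last step uses $E(s,t)\ge\rho\max\{|s|^2,|t|^2\}$ for scalars. Thus $Z=\bigoplus_nZ_n$ belongs to $\mathcal P_\lambda$. Since $Z_n^ne_0=\rho e_n$, we have $\|Z^j\|=1+\lambda$ for every $j\ge1$.

*Example 3.6.* Let $q\ge3$ and $\kappa=\lambda\tan(\pi/q)$. Put
$$V=\begin{pmatrix}\kappa&-\sqrt{1+\kappa^2}\\ \sqrt{1+\kappa^2}&-\kappa\end{pmatrix},\qquad R_q=\cos\frac{2\pi}q\,I+\sin\frac{2\pi}q\,V .$$
Since $V^2=-I$, we have $T:=R_q^n=\cos\varphi\,I+\sin\varphi\,V$, where $\varphi=2\pi n/q$. If $q\mid n$, then $T=I$. Otherwise $I+T=\cot(\varphi/2)V(I-T)$. As $\|\operatorname{Re}V\|=\kappa$, this gives
$$\|Tx\|^2-\|x\|^2=-\operatorname{Re}\langle(I+T)x,(I-T)x\rangle\le\kappa\cot(\pi/q)\|x-Tx\|^2=\lambda\|x-Tx\|^2 .$$
Hence $R_q\in\mathcal P_\lambda$. The matrix $T$ has determinant $1$, and the sum of the squares of its entries is $2+4\kappa^2\sin^2\varphi$. Therefore
$$\|R_q^n\|=\kappa|\sin\varphi|+\sqrt{1+\kappa^2\sin^2\varphi}. \tag{3.13}$$
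In particular, if $\lambda>0$ and $3\nmid n$, then
$$\|R_3^n\|=\tfrac12\bigl(3\lambda+\sqrt{4+9\lambda^2}\bigr)>1+\lambda .$$
So both inequalities in (3.10) fail if $k!$ is replaced by $k$.

We record two consequences of Theorem 3.4. The first is its case $\lambda=1$.

**Corollary 3.7.** *If $Q$ is a bounded linear operator with $\operatorname{Re}Q^n\le(1+o(1))I$, then the numerical radius of $Q^{k!}$ is at most $1+o(1)$, and $\|Q^{k!}\|\le2+o(1)$.*

**Corollary 3.8.** *Let $U_t\in\mathcal S_\lambda$ for rational $t>0$, with $U_{s+t}=U_sU_t$. No continuity in $t$ is assumed. Then every $U_t$ is a $(1+\lambda)$-contraction.*

*Proof.* For every $d$, we have $U_t=U_{t/d}^{\,d}$ and $U_{t/d}\in\mathcal P_\lambda$. Apply (3.9) with $m=1$. □

We now return to the system (2.1).

**Theorem 3.9.** *Let $\lambda,\theta\in(0,1)$. Let $Q:H\to H$ be an asymptotically $\lambda$-strict pseudocontraction with $Qx^*=x^*$. Call $j\ge1$ admissible if Algorithm 1 with $S=Q^j$ converges strongly to $(x^*,y^*,z^*)$ from every $x_0$.*

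(i) *If $\theta<(1-\lambda)/(1+\lambda)$, then every large $j$ is admissible. For each remaining $\theta$, there is an example with $H=\mathbb R$ and no admissible $j$.*

(ii) *If $Q$ is affine and $\theta<1/(1+\lambda)$, then every large multiple of an integer depending only on $\lambda$ and $\theta$ is admissible. For each remaining $\theta$, there is an example with $H=\ell^2$, linear $Q$, and no admissible $j$.*

(iii) *If $Q$ is affine and $\dim H<\infty$, then some $j$ is admissible. For fixed $\lambda$ and $\theta\to1$, there are such examples in which every admissible $j$ satisfies*
$$j\ge\exp\frac{2\lambda+o(1)}{1-\theta}.$$

*All the examples have $C=H$, $g_i=I$, $r_i=1$, linear $T_i$, and $\gamma_n=0$. They work for every choice of $\{\alpha_n\}$.*

*Proof.* The positive part of (i) is the argument of [5]: combine Remark 2.1 with the estimate of [6]. For the positive part of (ii), choose $\varepsilon$ with $\theta\rho(1+\varepsilon)<1$. Then apply (3.9) and (2.4) to the linear part $D$ of $Q$, and use Remark 2.1.

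In finite dimension, $D$ is power bounded, so its eigenvalues in $\mathbb T$ are semisimple. Choose $n_i\to\infty$ such that $\zeta^{n_i}\to1$ for all these eigenvalues $\zeta$. Then $D^{n_i}$ tends to an idempotent in $\mathcal P_1$, which is an orthogonal projection by Lemma 3.2(i). Hence $\theta\|D^{n_i}\|<1$ for large $i$, proving the positive part of (iii).

In the examples, $x^*=0$ and $p_i=0$, so $\theta=\xi$. Put $a=\theta^{1/3}$.

For (i), take $T_i=(1+a)I$ on $\mathbb R$. Then $\Phi_i=a$ and $W=-\theta I$. Let $K=(1+\lambda)/(1-\lambda)$ and $Qx=\min\{x,-Kx\}$. We have $Q^2=Q$, and the difference quotients $s$ of $Q$ lie in $[-K,1]$. This is exactly the interval on which $s^2\le1+\lambda(1-s)^2$, so (2.2) holds with $\gamma_n=0$. For $x<0$ and every $j$, we have $Q^jWx=K\theta x$. If $K\theta\ge1$ and $x_0<0$, then $x_n\le x_0$ for all $n$.

For the other examples, take $T_i=I-aJ_i$, where $J_i$ is a skew-adjoint contraction. We may use $\nu_i=1$ and $\mu_i=\sqrt{1+a^2}$. This gives
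$$\Phi_i=a,\qquad W=\theta J_1J_2J_3 .$$
Whenever $Q^jW$ has a real eigenvalue at least $1$, starting from an eigenvector shows that $j$ is not admissible.

For (ii), let $Q=Z$ be the operator of Example 3.5. On its $n$th block, define $Je_0=e_n$, $Je_n=-e_0$, and $Je_k=0$ otherwise. With $J_1=J_2=J_3=J$, we get $W=-\theta J$. On the $j$th block, $Q^jWe_j=\theta\rho e_j$. Thus no $j$ is admissible when $\theta\rho\ge1$.

For (iii), put $N=2\lambda\theta/(1-\theta)$. For each odd prime $q\le N$, choose $b$ with $|\sin(2\pi b/q)|\ge\sqrt3/2$. By (3.13),
$$\theta\|R_q^b\|\ge\theta(1+2\lambda/q)\ge1 .$$
Write the polar decomposition $R_q^b=P_qO_q$, where $P_q$ is positive and $O_q$ is a rotation. Let $Q$ be the direct sum of the blocks $R_q^l\oplus R_q^l$, over these primes $q$ and $1\le l<q$.

Identify each block with $\mathbb C^2$, viewed as a real space, and put $\Gamma(z,z')=(-\bar z',\bar z)$. The real-linear maps $e^{i\psi}\Gamma$, $\Gamma$, and $iI$ are skew-adjoint isometries, and their product is $-ie^{i\psi}I$. We may therefore choose $J_1,J_2,J_3$ so that $W=\theta(O_q^{-1}\oplus O_q^{-1})$ on every block belonging to $q$.

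If $q\nmid j$, then $lj\equiv b\pmod q$ for some $l$. On that block, $Q^jW=\theta(P_q\oplus P_q)$, which has the eigenvalue $\theta\|R_q^b\|\ge1$. So an admissible $j$ is divisible by every odd prime up to $N$. By the prime number theorem, $j\ge e^{(1+o(1))N}$. □

*Remark 3.10.* The threshold $1/(1+\lambda)$ also applies locally to a nonlinear $Q$ that is Fréchet differentiable at $x^*$. By the chain rule, $D=Q'(x^*)$ satisfies (2.2) with the same $\gamma_n$. For the exponents in Theorem 3.9(ii), we have $\theta\|D^j\|<1$. Remark 2.1 then gives convergence from a neighborhood of $x^*$ depending on $j$.

*Remark 3.11.* Theorem 3.9 concerns the scheme with $S=Q^j$ proposed in [5]. It places no restriction on other schemes; for instance, $S=I$ finds $x^*$ whenever $\theta<1$.

Two questions remain open. Our proof gives no explicit upper bound for $d(\lambda,\varepsilon)$. We have also not determined the best bound for $\limsup_n\|Q^n\|$, taken over all exponents, for linear $Q$. By Example 3.6, that bound is at least $(3\lambda+\sqrt{4+9\lambda^2})/2$. It is at most $7$, by Lemma 2.4 applied to $Q^m/(1+\bar\gamma_m)$.
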